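# Exact Recovery without Spurious Stationary Points in Convex–Concave Tensor Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex–concave singular value separation (CCSVS) model of Liu et al. (2024) splits a tensor into a low-rank part and a sparse part. Its recovery theorem gives local optimality of the ground truth only up to an additive slack. We remove the slack and prove that the ground truth is the unique minimizer, and the only stationary point, in an entrywise neighborhood whose radius has optimal order. The result allows any fixed fraction below 1/2 of randomly located outliers with adversarial values. When the separation parameter matches the rank, joint incoherence is not needed, and the admissible rank gains a logarithmic factor and becomes order-optimal. If the clean entries lie in known intervals no longer than this radius, the augmented Lagrangian iteration with one clipping step converges linearly to the ground truth without a warm start. This gives recovery at nearly linear rank on explicit instances where tensor nuclear norm minimization fails for every regularization parameter and all slice weights.

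**Keywords** Tensor robust PCA · Convex–concave singular value separation · Exact recovery · Stationary points · Linear convergence

## 1 Introduction

Robust principal component analysis (RPCA) recovers a low-rank matrix from grossly corrupted observations by minimizing a nuclear norm plus an $l_1$-norm (Candès et al., 2011). Tensor RPCA (TRPCA) does the same for third-order tensors (Lu et al., 2020). Both programs shrink all singular values, including the large ones that carry the signal.

To avoid this shrinkage, Liu et al. (2024) introduced the CCSVS model

$$\min_{\mathcal X,\mathcal E}\ \mathrm{Sep}(\mathcal X)+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal Y=\mathcal X+\mathcal E, \tag{1}$$

where $\mathcal Y=\mathcal X_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3}$ is observed. The function $\mathrm{Sep}$ penalizes the trailing singular values of each Fourier slice and rewards the leading ones. Throughout, we write

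$$n=\max\{n_1,n_2\},\qquad m=\min\{n_1,n_2\},\qquad d=nn_3,\qquad N=n_1n_2n_3\ge2 .$$

The theory of (1) has three gaps. First, its recovery theorem has a slack proportional to the radius of the neighborhood, so it does not assert that $\mathcal X_0$ is a local minimizer. Second, it assumes everything that the convex theory assumes, so it shows no benefit of nonconvexity. Third, the limit of the algorithm is not related to $\mathcal X_0$.

Our contributions address these gaps. Let $\sigma$ be the smallest nonzero singular value among the Fourier slices of $\mathcal X_0$. For a separation parameter equal to the rank and suitably scaled weights, they are as follows.

- We prove that $\mathcal X_0$ is the unique minimizer and the only stationary point of (1) in an $l_\infty$-ball with radius of order $\sigma/\sqrt d$. Standard incoherence suffices, and the rank condition has one logarithm instead of two (Theorem 3 and Corollary 1).
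- If the clean entries have a known range of at most this size, a clipped augmented Lagrangian iteration converges linearly to $(\mathcal X_0,\mathcal E_0)$, whatever the magnitudes of the outliers (Theorem 2).
- We construct tensors that this iteration recovers and that no choice of parameters in convex TRPCA recovers (Theorem 4).
- We show that the radius and the rank condition are optimal up to factors depending only on the corruption rate (Proposition 1).

Section 2 reviews related works and Sect. 3 gives preliminaries. Section 4 derives the inequality behind our results. Sections 5 and 6 treat the algorithm, and Sect. 7 gives the recovery guarantee. Section 8 contains the comparison with the convex model and the lower bounds. Section 9 concludes. Two technical proofs are placed in the Appendix.

## 2 Related Works

(1) *TRPCA* (Lu et al., 2020): Let $\mathcal X_0=\mathcal U*\mathcal S*\mathcal V^*$ be a skinny t-SVD of tubal rank $r$. The standard incoherence condition is

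$$\max_i\|\mathcal U^**\mathbf e_i\|_F^2\le\frac{\mu r}{n_1n_3},\qquad \max_j\|\mathcal V^**\mathbf e_j\|_F^2\le\frac{\mu r}{n_2n_3}, \tag{2}$$

and the joint incoherence condition is

$$\|\mathcal U*\mathcal V^*\|_\infty^2\le\frac{\mu r}{n_1n_2n_3^2}. \tag{3}$$

Under both, the convex program with $\lambda=d^{-1/2}$ corrects a small constant fraction of randomly located errors with fixed signs, provided that

$$r\le \frac{c\,mn_3}{\mu\log^2 d}. \tag{4}$$

(2) *CCSVS* (Liu et al., 2024): This model extends the partial sum penalties of Oh et al. (2016) and Zhang and Peng (2019). Under (2)–(4) and the same error model, Theorem 7 of Liu et al. states that, on a nuclear norm ball of radius $\varepsilon$, the objective exceeds its value at $\mathcal X_0$ minus $\delta$. Here $\delta$ is a positive multiple of $\varepsilon$. This is the theorem we improve.

(3) *Other nonconvex guarantees:* Zheng et al. (2025) prove local optimality of the ground truth for the tensor nuclear-over-Frobenius penalty under the tensor incoherence conditions. Gong et al. (2026) prove sharp local optimality for the factorized $l_1$ matrix model under standard incoherence. They require a corruption rate $O(1/\log n)$ and rank $O(\sqrt{m/\mu}/\log n)$. Their main estimate bounds the $l_1$ mass that a tangent vector can put on the corrupted entries. Our Lemma 1 is an estimate of this kind for all directions, constant corruption rates and nearly linear rank.

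The global results of Netrapalli et al. (2014) and Ge et al. (2017) need a corruption rate that decreases with the rank. Sagan and Mitchell (2021) analyze nonconvex regularizers under restricted isometry and orthogonality assumptions. Zhao et al. (2022) obtain error bounds for a bound-constrained difference-of-convex tensor model. For matrix completion, where the locations of the unreliable entries are known, Yan et al. (2026) obtain a single logarithm under standard incoherence.

(4) *Sources of the techniques:* Dominating the concavity of a penalty on a bounded set is an idea of Loh and Wainwright (2015). Entrywise bounds for matrix decomposition appear in Agarwal et al. (2012). Symmetrization and contraction are standard for Lipschitz losses; see Elsener and van de Geer (2018). Lemma 3 adapts the curvature lemma of Vu et al. (2013). Our energy function is the classical one for augmented Lagrangian methods, used for RPCA by Lin et al. (2010). Geometrically decreasing steps on sharp problems go back to Goffin (1977).

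## 3 Preliminaries

### 3.1 Notations

Entries are indexed by $l\in[n_1]\times[n_2]\times[n_3]$, and $\mathbf e_l$ is the corresponding unit tensor. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. The matrix $\overline{\mathcal H}^{(i)}$ is the $i$-th frontal slice of the discrete Fourier transform of $\mathcal H$ along the third mode. We have

$$\langle\mathcal G,\mathcal H\rangle=\frac1{n_3}\sum_i\mathrm{Re}\langle\overline{\mathcal G}^{(i)},\overline{\mathcal H}^{(i)}\rangle,\qquad \|\mathcal H\|=\max_i\|\overline{\mathcal H}^{(i)}\|,\qquad \|\mathcal H\|_*=\frac1{n_3}\sum_i\|\overline{\mathcal H}^{(i)}\|_* .$$

If every Fourier slice of $\mathcal H$ has rank at most $q$, these formulas give

$$|\langle\mathcal G,\mathcal H\rangle|\le\|\mathcal G\|\|\mathcal H\|_*,\qquad \|\mathcal H\|_\infty\le\|\mathcal H\|_*\le\sqrt q\,\|\mathcal H\|_F,\qquad \|\mathcal H\|_F\le\sqrt{n_3}\,\|\mathcal H\|_* . \tag{5}$$

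For a matrix, $\|\mathbf X\|_{(r)}=\sum_{j\le r}\sigma_j(\mathbf X)$, and $\sigma_j=0$ for $j>m$. The letter $c$ denotes a sufficiently small absolute constant.

### 3.2 Tangent Space and Incoherence

The tensor $\mathcal X_0$ is deterministic. Let $\overline{\mathcal X}_0^{(i)}$ have rank $q_i$ and compact SVD $\mathbf U_i\mathbf\Sigma_i\mathbf V_i^*=\sum_{j\le q_i}\sigma_{ij}u_{ij}v_{ij}^*$. Let $\mathcal P_\perp\mathcal H$ be the tensor with Fourier slices

$$(\mathbf I-\mathbf U_i\mathbf U_i^*)\,\overline{\mathcal H}^{(i)}\,(\mathbf I-\mathbf V_i\mathbf V_i^*),$$

and put $\mathcal P_T=\mathrm{Id}-\mathcal P_\perp$. Both maps are orthogonal projections on real tensors.

**Definition 1** The tensor $\mathcal X_0$ is *$\nu$-incoherent* if $\nu\ge1/n$ and $\|\mathcal P_T\mathbf e_l\|_F^2\le\nu$ for all $l$.

For $l=(l_1,l_2,l_3)$, we have $\|\mathcal P_T\mathbf e_l\|_F^2\le n_3^{-1}\sum_i(\|\mathbf U_i^*e_{l_1}\|^2+\|\mathbf V_i^*e_{l_2}\|^2)$. Hence (2) alone gives $\nu=2\mu r/(mn_3)$. This value is at least $1/n$, because summing (2) over the rows shows that $\mu\ge n_3$.

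From now on $\mathcal X_0$ is $\nu$-incoherent. Every Fourier slice of $\mathcal P_T\mathbf e_l$ has rank at most two. Expanding $\mathcal P_T\mathcal H=\sum_l\mathcal H_l\,\mathcal P_T\mathbf e_l$ and using (5), we obtain

$$\|\mathcal H\|_*\le\sqrt{2\nu}\,\|\mathcal H\|_1+\|\mathcal P_\perp\mathcal H\|_*,\qquad \|\mathcal H\|_F\le\sqrt\nu\,\|\mathcal H\|_1+\sqrt{n_3}\,\|\mathcal P_\perp\mathcal H\|_* . \tag{6}$$

### 3.3 Corruption Models

Let $\delta_l$ be independent Bernoulli variables with mean $p>0$, and let $\Omega=\{l:\delta_l=1\}$. The tensor $\mathcal E_0$ vanishes outside $\Omega$. We treat two models together.

- **Model I.** Here $p<1/2$. The values of $\mathcal E_0$ are arbitrary and may depend on $\Omega$ and $\mathcal X_0$. Put $\eta=1-2p$ and $\psi_l(h)=2|h|$.
- **Model II.** Here $p<1$ and $s_l(\mathcal E_0)_l\ge0$, where the $s_l$ are independent uniform signs, independent of $\Omega$. The magnitudes are arbitrary. Put $\eta=1-p$ and $\psi_l(h)=|h|+s_lh$.

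Define

$$\kappa=\big(\max\{1,\log(1/p)\}\big)^{-1/2},\qquad \varphi(\mathcal H)=\sum_l\big(|\mathcal H_l|-\delta_l\psi_l(\mathcal H_l)\big).$$

Each summand equals $|\mathcal H_l|$, $-|\mathcal H_l|$ or $-s_l\mathcal H_l$. Thus $\varphi$ is positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$, and

$$\mathbb E\,\varphi(\mathcal H)=\eta\|\mathcal H\|_1,\qquad \|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge\varphi(\mathcal H). \tag{7}$$

**Lemma 1** *With probability at least $1-3N\exp(-\eta^2/(512\nu))$,*

$$\varphi(\mathcal H)\ge\frac\eta2\|\mathcal H\|_1-160\,\kappa\sqrt d\,\|\mathcal P_\perp\mathcal H\|_*\qquad\text{for all }\mathcal H. \tag{8}$$

The proof is given in Sect. 10.2.

**Remark 1** In Model I, (8) is preserved when $\Omega$ shrinks. Also, $\#\Omega\ge\lfloor pN\rfloor$ with probability at least $1/2$. So (8) holds for a uniformly random support of any fixed size at most $pN$, with at most twice the failure probability. This is the support model of Liu et al. (2024).

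## 4 Methodology

### 4.1 Motivation

Convex TRPCA needs (3) because the nuclear norm has slope $\mathcal U*\mathcal V^*$ along the tangent space. In CCSVS the concave part cancels this slope, at the price of a negative term of order $\|\mathcal H\|_F^2/\sigma$. The $l_1$ loss supplies a positive term of order $\lambda\|\mathcal H\|_1$. Since $\|\mathcal H\|_F^2\le\|\mathcal H\|_\infty\|\mathcal H\|_1$, the positive term dominates on an entrywise ball. This ball contains perturbations with spectral norm far above $\sigma$, so we need a curvature estimate that holds globally.

### 4.2 The Model and Its Parameters

Fix $\omega>0$, rewards $\omega_1\ge\omega_2\ge\dots\ge0$ and slice weights $\vartheta_i>0$. We allow one separation parameter $r_i$ for each slice:

$$\mathrm{Sep}(\mathcal X)=\sum_{i=1}^{n_3}\vartheta_i\Big(\omega\sum_{j>r_i}\sigma_j(\overline{\mathcal X}^{(i)})-\sum_{j\le r_i}\omega_j\sigma_j(\overline{\mathcal X}^{(i)})\Big). \tag{9}$$

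The model of Liu et al. is the case $r_i\equiv r$. We take $\vartheta_i$ and $r_i$ to be equal on conjugate slices. For a common $r$ this loses nothing, since conjugate slices have the same singular values. Eliminating $\mathcal E$ turns (1) into the minimization of

$$F(\mathcal X)=\mathrm{Sep}(\mathcal X)+\lambda\|\mathcal Y-\mathcal X\|_1 .$$

Put $a_i=n_3\omega\vartheta_i$, $a=\min_ia_i$, $A=\max_ia_i$ and $b=A\omega_1/\omega$. Then $\mathrm{Sep}=f_0-f_1-f_2$, where

$$f_0(\mathcal X)=\sum_i\frac{a_i}{n_3}\|\overline{\mathcal X}^{(i)}\|_*,\qquad f_1(\mathcal X)=\sum_i\frac{a_i}{n_3}\|\overline{\mathcal X}^{(i)}\|_{(r_i)},\qquad f_2(\mathcal X)=\sum_i\vartheta_i\sum_{j\le r_i}\omega_j\sigma_j(\overline{\mathcal X}^{(i)}).$$

All three are seminorms, being nonnegative combinations of Ky Fan norms. They satisfy $f_0,f_1\le A\|\cdot\|_*$ and $f_2\le b\|\cdot\|_*$. We write

$$\mathfrak D(\mathcal X)=\partial f_0(\mathcal X)-\partial f_1(\mathcal X)-\partial f_2(\mathcal X).$$

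By the Clarke sum rule, this set contains the Clarke subdifferential of $\mathrm{Sep}$, and hence its limiting subdifferential.

**Assumption 1** We have $0\le r_i\le q_i$, not all $r_i$ vanish, and $\sigma_{i,r_i}>\sigma_{i,r_i+1}$ whenever $r_i\ge1$. Moreover,

$$0<\lambda\le\frac{a}{320\,\kappa\sqrt d},\qquad b\le\frac a4,\qquad \|\mathcal R\|_\infty+b\sqrt{2\nu}\le\frac{\eta\lambda}4, \tag{10}$$

where $\mathcal R$ is the real tensor with Fourier slices $a_i\sum_{r_i<j\le q_i}u_{ij}v_{ij}^*$.

Under this assumption, define the curvature and the radius

$$\beta=\max_{i:\,r_i\ge1}\frac{a_i}{\sigma_{i,r_i}-\sigma_{i,r_i+1}},\qquad \tau=\frac{\eta\lambda}{32\beta}. \tag{11}$$

**Remark 2** If $r_i=q_i$ for all $i$, the gap condition is automatic, $\mathcal R=0$ and $\beta\le A/\sigma$. Then (10) only restricts the tuning parameters. If the rank is underestimated, a joint incoherence condition is imposed only on the singular vectors that remain penalized.

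**Remark 3** An exact theorem needs some restriction on the rewards and on $r_i$. If $r_i=q_i$ and $f_2(\mathcal X_0)>\lambda\|\mathcal X_0\|_1$, scaling $\mathcal X_0$ up decreases $F$. If $n_3=1$, $r_1>q_1$ and $\omega_j=0$, moving part of one outlier into $\mathcal X$ decreases $F$.

### 4.3 A Global Lower Bound

**Theorem 1** *Suppose that Assumption 1 and (8) hold. For every $\mathcal H$ and every $\mathcal M\in\mathfrak D(\mathcal X_0+\mathcal H)$,*

$$\min\big\{\mathrm{Sep}(\mathcal X_0+\mathcal H)-\mathrm{Sep}(\mathcal X_0),\ \langle\mathcal M,\mathcal H\rangle\big\}+\lambda\varphi(\mathcal H)\ \ge\ \frac a4\|\mathcal P_\perp\mathcal H\|_*+\frac{\eta\lambda}4\|\mathcal H\|_1-2\beta\|\mathcal H\|_F^2 . \tag{12}$$

*Proof* Write $\mathcal X=\mathcal X_0+\mathcal H$ and $\mathcal M=\mathcal G_0-\mathcal G_1-\mathcal G_2$ with $\mathcal G_j\in\partial f_j(\mathcal X)$. Convexity gives

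$$f_j(\mathcal X)-f_j(\mathcal X_0)\le\langle\mathcal G_j,\mathcal H\rangle\le f_j(\mathcal X+\mathcal H)-f_j(\mathcal X).$$

Hence the minimum in (12) is at least

$$[f_0(\mathcal X)-f_0(\mathcal X_0)]-[f_1(\mathcal X+\mathcal H)-f_1(\mathcal X)]-[f_2(\mathcal X+\mathcal H)-f_2(\mathcal X)]. \tag{13}$$

Let $\mathcal Q$ have Fourier slices $a_i\sum_{j\le r_i}u_{ij}v_{ij}^*$. The subgradient inequality for the nuclear norm, applied to each slice, shows that the first bracket is at least $\langle\mathcal Q+\mathcal R,\mathcal H\rangle+a\|\mathcal P_\perp\mathcal H\|_*$.

Lemma 3 in the Appendix, applied to each slice, gives

$$0\le f_1(\mathcal X_0+\mathcal G)-f_1(\mathcal X_0)-\langle\mathcal Q,\mathcal G\rangle\le\frac\beta2\|\mathcal G\|_F^2\qquad\text{for all }\mathcal G .$$

Using the upper bound at $2\mathcal H$ and the lower bound at $\mathcal H$, the second bracket is at most $\langle\mathcal Q,\mathcal H\rangle+2\beta\|\mathcal H\|_F^2$. The third bracket is at most $f_2(\mathcal H)\le b\|\mathcal H\|_*$.

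The terms involving $\mathcal Q$ cancel. By (6), expression (13) is therefore at least

$$(a-b)\|\mathcal P_\perp\mathcal H\|_*-\big(\|\mathcal R\|_\infty+b\sqrt{2\nu}\big)\|\mathcal H\|_1-2\beta\|\mathcal H\|_F^2 .$$

Adding $\lambda$ times (8) and using (10) proves (12). □

## 5 Optimization Procedure

Suppose that we know a box $\mathcal C$, that is, a product of closed intervals, which contains $\mathcal X_0$ and has sides of length at most $B>0$. A typical choice is the range of the pixel values. Let $\Pi_{\mathcal C}$ denote entrywise clipping to $\mathcal C$, and let $\mathcal T_t$ denote soft thresholding at level $t$. We use the variable $\mathcal W=\mathcal Y-\mathcal E$.

**Algorithm 1 (Clipped CCSVS)** Choose $\rho>1$ and put $\gamma_k=\rho^k\lambda/B$. Start from $\mathcal W^{(0)}=\Pi_{\mathcal C}(\mathcal Y)$ and $\mathcal L^{(0)}=0$. For $k=0,1,\dots$, compute:

1. $\mathcal X^{(k+1)}\in\arg\min_{\mathcal X}\ \mathrm{Sep}(\mathcal X)+\frac{\gamma_k}2\|\mathcal X-\mathcal W^{(k)}-\mathcal L^{(k)}/\gamma_k\|_F^2$.
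2. $\mathcal W^{(k+1)}=\Pi_{\mathcal C}\big(\mathcal Y-\mathcal T_{\lambda/\gamma_k}(\mathcal Y-\mathcal X^{(k+1)}+\mathcal L^{(k)}/\gamma_k)\big)$.
3. $\mathcal L^{(k+1)}=\mathcal L^{(k)}+\gamma_k(\mathcal W^{(k+1)}-\mathcal X^{(k+1)})$.

The sparse iterate is $\mathcal E^{(k)}=\mathcal Y-\mathcal W^{(k)}$.

Without $\Pi_{\mathcal C}$, these are the updates of Liu et al. (2024). By their Theorems 2 and 3, Step 1 costs one t-SVD of $\mathcal W^{(k)}+\mathcal L^{(k)}/\gamma_k$. In slice $i$ it replaces $\sigma_j$ by $\sigma_j+a_i\omega_j/(\omega\gamma_k)$ for $j\le r_i$, and by $(\sigma_j-a_i/\gamma_k)_+$ for $j>r_i$.

Let $g(\mathcal W)=\lambda\|\mathcal Y-\mathcal W\|_1$ on $\mathcal C$, and $g=+\infty$ elsewhere. A strictly convex function of one variable is minimized on an interval by clipping its free minimizer. So Step 2 minimizes $g(\mathcal W)+\frac{\gamma_k}2\|\mathcal W-\mathcal X^{(k+1)}+\mathcal L^{(k)}/\gamma_k\|_F^2$. The optimality conditions of the two steps give, for all $k\ge0$,

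$$\mathcal L^{(k)}+\gamma_k(\mathcal W^{(k)}-\mathcal X^{(k+1)})\in\mathfrak D(\mathcal X^{(k+1)}),\qquad -\mathcal L^{(k)}\in\partial g(\mathcal W^{(k)}). \tag{14}$$

The second inclusion holds at $k=0$ because $\mathcal W^{(0)}$ minimizes $g$.

## 6 The Convergence Analysis

Define

$$\alpha=\frac{\kappa\eta\lambda}{8\sqrt\nu},\qquad D=(3A+\lambda\sqrt d)\sqrt m,\qquad \Lambda=\frac{4D^2}{\alpha}.$$

**Theorem 2 (Convergence to the Ground Truth)** *Suppose that Assumption 1 and (8) hold, and that $B\le\tau$.*

*(i) If $1<\rho\le1+\alpha^2/(8D^2)$, then for all $k\ge0$,*

$$\|\mathcal E^{(k)}-\mathcal E_0\|_F\le\frac{\Lambda B}{\lambda}\rho^{-k},\qquad \|\mathcal X^{(k+1)}-\mathcal X_0\|_F\le\frac{3\Lambda B}{\lambda}\rho^{-k}.$$

*(ii) If $1<\rho\le2$ and $k_*$ is the first $k\ge0$ with $\rho^k(\rho^3-1)>\eta/4$, then*

$$\|\mathcal W^{(k_*)}-\mathcal X_0\|_F\le\frac{49\,DB}{\eta\lambda}\sqrt{\rho-1}.$$

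*Proof* We first record some elementary bounds. We have $\lambda\sqrt N\le D$, and $\nu\ge1/n$ gives $\alpha\le\lambda\sqrt n/8\le D/8$. By (5), each $f_j$ is $A\sqrt m$-Lipschitz, so every element of $\mathfrak D(\mathcal X)$ has Frobenius norm at most $3A\sqrt m\le D$. Also, $\alpha\sqrt\nu\le\eta\lambda/8$ and $\alpha\sqrt{n_3}\le\kappa\lambda\sqrt d/8\le a/4$. Hence (6) yields

$$\frac a4\|\mathcal P_\perp\mathcal H\|_*+\frac{\eta\lambda}8\|\mathcal H\|_1\ge\alpha\|\mathcal H\|_F . \tag{15}$$

*Step 1: an energy inequality.* Fix $k$, and write $\gamma=\gamma_k$, $\mathcal L=\mathcal L^{(k)}$ and $\mathcal L'=\mathcal L^{(k+1)}$. Introduce the rescaled errors

$$u=\gamma(\mathcal W^{(k)}-\mathcal X_0),\qquad w=\gamma(\mathcal W^{(k+1)}-\mathcal X_0),\qquad x=\gamma(\mathcal X^{(k+1)}-\mathcal X_0).$$

Put $\Delta=\mathcal L'-\mathcal L=w-x$ and $V_k=\|u\|_F^2+\|\mathcal L\|_F^2$. By (14), the tensor $\mathcal M=\mathcal L'+u-w$ lies in $\mathfrak D(\mathcal X^{(k+1)})$. Let $S=\langle\mathcal M,x\rangle-\langle\mathcal L',w\rangle$. Substituting $x=w-\Delta$ and expanding squares gives

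$$2S=V_k-\|w\|_F^2-\|\mathcal L'\|_F^2-\|\Delta\|_F^2-\|u-w\|_F^2+2\langle w-u,\Delta\rangle .$$

The last term is nonpositive, by (14) and the monotonicity of $\partial g$. Since $\|\mathcal M\|_F\le D$, we also have $\|u-w\|_F^2\ge\frac12\|\mathcal L'\|_F^2-D^2$. Therefore

$$\|w\|_F^2+\tfrac32\|\mathcal L'\|_F^2+\|\Delta\|_F^2+2S\le V_k+D^2. \tag{16}$$

*Step 2: a lower bound for $S$.* Since $\mathcal X_0\in\mathcal C$, (14) and (7) give

$$-\langle\mathcal L',w\rangle\ge\gamma\big(g(\mathcal W^{(k+1)})-g(\mathcal X_0)\big)\ge\lambda\varphi(w)\ge\lambda\varphi(x)-D\|\Delta\|_F .$$

Apply Theorem 1 to $\mathcal H=x/\gamma$ and multiply by $\gamma$. This gives

$$S\ge\frac a4\|\mathcal P_\perp x\|_*+\frac{\eta\lambda}4\|x\|_1-\frac{2\beta}\gamma\|x\|_F^2-D\|\Delta\|_F .$$

The iterate $\mathcal X^{(k+1)}$ may lie outside the box, but $\|w\|_\infty\le\gamma B$. From $\|x\|_F^2=\langle x,w\rangle-\langle x,\Delta\rangle$ we obtain $\|x\|_F^2\le2\gamma B\|x\|_1+\|\Delta\|_F^2$. The condition $B\le\tau$ gives $4\beta B\le\eta\lambda/8$ and $2\beta/\gamma\le1/16$. Thus

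$$S\ge\frac a4\|\mathcal P_\perp x\|_*+\frac{\eta\lambda}8\|x\|_1-D\|\Delta\|_F-\frac1{16}\|\Delta\|_F^2 .$$

By (15), the sum of the first two terms is at least $\alpha\|w\|_F-\frac D8\|\Delta\|_F$. It is also at least $\frac{\eta\lambda}8\|w\|_1-\frac D8\|\Delta\|_F$, and $\lambda\|w\|_1\ge\lambda\|w\|_F^2/(\gamma B)=\rho^{-k}\|w\|_F^2$. Insert these bounds in (16), and use $\frac78t^2-\frac94Dt\ge-2D^2$ with $t=\|\Delta\|_F$. We obtain

$$\|w\|_F^2+\tfrac32\|\mathcal L'\|_F^2+\max\Big\{2\alpha\|w\|_F,\ \frac{\eta}{4\rho^{k}}\|w\|_F^2\Big\}\le V_k+3D^2. \tag{17}$$

*Step 3: induction.* Put $v=(\|w\|_F^2+\|\mathcal L'\|_F^2)^{1/2}$. Then $V_{k+1}\le\rho^2v^2$. Initially, $V_0\le\lambda^2N\le D^2\le\Lambda^2$.

For (i), use $\frac12\|\mathcal L'\|_F^2\ge2\alpha\|\mathcal L'\|_F-2\alpha^2$ in (17). This gives

$$(v+\alpha)^2\le V_k+3D^2+3\alpha^2\le V_k+4D^2 .$$

If $V_k\le\Lambda^2$, then $v\le\Lambda+2D^2/\Lambda-\alpha=\Lambda-\alpha/2$. Since $\rho\le1+\alpha/(2\Lambda)$, it follows that $V_{k+1}\le\Lambda^2$. So $V_k\le\Lambda^2$ for all $k$. In particular $\|u\|_F\le\Lambda$ and $\|x\|_F\le\|w\|_F+\|\mathcal L\|_F+\|\mathcal L'\|_F\le3\Lambda$. Dividing by $\gamma_k$ proves (i).

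For (ii), let $k<k_*$. Then $\rho^3\le1+\eta\rho^{-k}/4\le3/2$, so (17) gives $V_{k+1}\le(V_k+3D^2)/\rho$. By induction, $V_{k_*}\le3D^2/(\rho-1)$. Finally, $\rho^{-k_*}<4(\rho^3-1)/\eta\le28(\rho-1)/\eta$ and $28\sqrt3<49$. □

**Remark 4** Fix $p$ and $A/a$, and take the largest $\lambda$ allowed by (10). Then $D/\lambda=O(\sqrt N)$. With the largest admissible $\rho$, part (i) gives Frobenius error $\varepsilon B$ after $O(\nu N\log(N/\varepsilon))$ iterations. Part (ii) gives root mean square error $\varepsilon B$ after $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, independently of the dimensions.

## 7 Recovery Guarantee

**Definition 2** Let $\mathcal C$ be a closed convex set. A point $\mathcal X\in\mathcal C$ is *stationary on $\mathcal C$* if there are $\mathcal M\in\mathfrak D(\mathcal X)$ and $\mathcal L\in\lambda\,\partial\|\cdot\|_1(\mathcal Y-\mathcal X)$ such that $\langle\mathcal M-\mathcal L,\mathcal X'-\mathcal X\rangle\ge0$ for all $\mathcal X'\in\mathcal C$.

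Every local minimizer of $F$ on $\mathcal C$ is stationary, since it also minimizes the convex majorant obtained by linearizing $f_1$ and $f_2$. When $\mathcal C$ is the whole space, the definition includes all generalized KKT points of Liu et al. (2024).

**Theorem 3 (Exact Recovery)** *Let $\mathcal X_0$ be $\nu$-incoherent and let Assumption 1 hold. Under Model I or II, with probability at least $1-3N\exp(-\eta^2/(512\nu))$, the following statements hold simultaneously for all admissible $\mathcal E_0$.*

*(i) For every $\mathcal H$ with $\|\mathcal H\|_\infty\le\tau$,*

$$F(\mathcal X_0+\mathcal H)-F(\mathcal X_0)\ge\frac{\eta\lambda}8\|\mathcal H\|_1+\frac a4\|\mathcal P_\perp\mathcal H\|_* .$$

*(ii) On any closed convex set containing $\mathcal X_0$, including the whole space, $\mathcal X_0$ is the only stationary point with $\|\mathcal X-\mathcal X_0\|_\infty\le\tau$.*

*(iii) On any box that contains $\mathcal X_0$ and has sides at most $\tau$, $\mathcal X_0$ is the unique global minimizer and the unique stationary point. The conclusions of Theorem 2 hold for this box.*

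*(iv) If instead $\mathcal Y=\mathcal X_0+\mathcal E_0+\mathcal Z$ with arbitrary $\mathcal Z$, then every stationary point on a set as in (ii) with $\|\mathcal X-\mathcal X_0\|_\infty\le\tau$ satisfies $\|\mathcal X-\mathcal X_0\|_1\le16\|\mathcal Z\|_1/\eta$.*

*Proof* We work on the event (8). If $\|\mathcal H\|_\infty\le\tau$, then $2\beta\|\mathcal H\|_F^2\le\frac{\eta\lambda}{16}\|\mathcal H\|_1$. So (i) follows from (7) and (12).

For (iv), let $\mathcal X=\mathcal X_0+\mathcal H$ be stationary, with $\mathcal M$ and $\mathcal L$ as in Definition 2. Convexity of the $l_1$-norm and (7) give

$$-\langle\mathcal L,\mathcal H\rangle\ge\lambda\|\mathcal E_0+\mathcal Z-\mathcal H\|_1-\lambda\|\mathcal E_0+\mathcal Z\|_1\ge\lambda\varphi(\mathcal H)-2\lambda\|\mathcal Z\|_1 .$$

Take $\mathcal X'=\mathcal X_0$ in Definition 2 and apply (12):

$$0\ge\langle\mathcal M-\mathcal L,\mathcal H\rangle\ge\frac{\eta\lambda}8\|\mathcal H\|_1-2\lambda\|\mathcal Z\|_1 .$$

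This proves (iv). The case $\mathcal Z=0$ gives uniqueness in (ii), and $\mathcal X_0$ is stationary by (i). Part (iii) follows from (i), (ii) and Theorem 2. □

We now state the result in the notation of Liu et al.

**Corollary 1** *Suppose that all Fourier slices of $\mathcal X_0$ have rank $r\ge1$, that $r_i\equiv r$, and that (2) holds with*

$$r\le\frac{c\,\eta^2\,mn_3}{\mu\log N}. \tag{18}$$

*Let $0<\lambda\le a/(320\kappa\sqrt d)$ and $b\le\min\{a/4,\eta\lambda\}$. Then the conclusions of Theorem 3 hold with probability at least $1-N^{-10}$, and $\tau\ge\eta\lambda\sigma/(32A)$.*

*Proof* We have $\nu=2\mu r/(mn_3)\le2c\eta^2/\log N$. For small $c$, this gives the probability bound and $\sqrt{2\nu}\le1/4$. Remark 2 then yields Assumption 1 and the bound on $\tau$. □

**Remark 5** Since $\|\mathcal H\|_\infty\le\|\mathcal H\|_*$, part (i) gives the conclusion of Theorem 7 of Liu et al. with $\delta=0$, for every $\varepsilon\le\tau$. Condition (3) has disappeared. Since $\log N\le2\log d$, condition (18) improves (4) by a logarithmic factor. Their choice $\lambda=d^{-1/2}$ is allowed for any slice weights once $p\le\exp(-(320/a)^2)$. Rescaling $\lambda$ by a constant allows every fixed $p<1/2$ in Model I and every fixed $p<1$ in Model II.

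**Remark 6** With the largest $\lambda$, the box condition in (iii) asks for a known bound $\|\mathcal X_0\|_\infty\lesssim\sigma/\sqrt d$. Suppose that the largest entry of $\mathcal X_0$ is $\zeta$ times the root mean square entry, and that $\|\mathcal X_0\|=\chi\sigma$. Then $\|\mathcal X_0\|_\infty\le\zeta\chi\sigma\sqrt{r/N}$, so $r\lesssim m/(\zeta\chi)^2$ suffices. Under the planted clique hypothesis, efficient recovery needs some assumption beyond standard incoherence (Chen, 2015).

**Remark 7** The penalty schedule must depend on the scale of the data. Consider the unclipped iteration from $\mathcal W^{(0)}=\mathcal Y$, with $\gamma_k=\gamma_0\rho^k$ for fixed $\gamma_0$ and $\rho>1$. Then $\|\mathcal L^{(k)}\|_F\le\lambda\sqrt N$, and (14) gives $\|\mathcal W^{(k+1)}-\mathcal W^{(k)}\|_F\le D/\gamma_k$. So the limit is within $D\rho/(\gamma_0(\rho-1))$ of $\mathcal Y$.

Now take $0<\|\mathcal E_0\|_\infty\le\tau/2$ and multiply $(\mathcal X_0,\mathcal E_0)$ by a large factor. This scales $\tau$ but not $D$. The limit then differs from $\mathcal X_0$ and lies within $\tau$ of it, so it is not stationary by Theorem 3(ii). Hence the stationarity assertion in Theorem 6 of Liu et al. cannot hold for all data. We do not use that assertion.

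## 8 Comparison and Optimality

### 8.1 Recovery Where the Convex Model Fails

**Theorem 4** *Consider Model I or II with $\mathrm{supp}\,\mathcal E_0=\Omega$. Let $n_1=n_2=n$ be a multiple of $r=3\cdot4^j$, where $j\ge1$ and*

$$\sqrt{18n/p}<r\le\frac{c\,\eta^2n}{n_3+\log N}.$$

*There is an explicit $\mathcal X_0$, all of whose Fourier slices have rank $r$ and condition number 2, for which both statements below hold with probability at least $1-2N^{-10}$. In both, $\mathcal C=\{\mathcal X:\|\mathcal X\|_\infty\le2\|\mathcal X_0\|_\infty\}$.*

*(i) Algorithm 1 converges linearly to $(\mathcal X_0,\mathcal E_0)$, with $r_i\equiv r$, equal slice weights, zero rewards, $\lambda=a/(320\kappa\sqrt d)$ and $\rho$ as in Theorem 2(i).*

*(ii) For all positive slice weights and all $\lambda>0$, $\mathcal X_0$ does not minimize the convex objective $f_0(\mathcal X)+\lambda\|\mathcal Y-\mathcal X\|_1$, even over $\mathcal C$.*

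*Proof* Put $t=4^j$ and $s=n/r$, and let $\mathbf J_s$ be the $s\times s$ all-ones matrix. We use the classical three mutually unbiased bases of $\mathbb R^4$:

$$\mathbf O_1=\mathbf I_4,\qquad \mathbf O_2=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2},\qquad \mathbf O_3=\mathbf I_4-\frac12\mathbf J_4 .$$

These matrices are orthogonal, and columns from different ones have inner product $\pm1/2$. Let $\mathbf\Phi=[\mathbf O_1^{\otimes j},\mathbf O_2^{\otimes j},\mathbf O_3^{\otimes j}]$ and $\mathbf K=\mathbf\Phi^T\mathbf\Phi-\mathbf I_r$. The entries of $\mathbf K$ are $0$ or $\pm t^{-1/2}$. Since $\mathbf\Phi\mathbf\Phi^T=3\mathbf I_t$, the eigenvalues of $\mathbf K$ are $2$ with multiplicity $t$ and $-1$ with multiplicity $2t$.

Let the first frontal slice of $\mathcal X_0$ be $\mathbf K\otimes\mathbf J_s/s$, and let the other slices vanish. Every Fourier slice equals this matrix. Thus $\sigma=1$, $\|\mathcal X_0\|_\infty=\sqrt{3r}/n$, and we may take $\nu=2r/n$.

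For (i), Assumption 1 holds and $\tau=\eta/(10240\kappa\sqrt d)$. The upper bound on $r$ gives $B=4\sqrt{3r}/n\le\tau$, and makes the failure probability in Lemma 1 at most $N^{-10}$. Theorem 2 applies.

For (ii), let $\bar a$ be the mean of the $a_i$. On tensors supported in the first frontal slice, $f_0$ equals $\bar a$ times the nuclear norm of that slice. We perturb this slice in two ways. For small $h>0$, both stay in $\mathcal C$.

- Add $h\,\mathbf I_r\otimes\mathbf J_s/s$. The nuclear norm becomes $t(2+h)+2t(1-h)=4t-th$, and the $l_1$ term grows by at most $\lambda hn$. The objective decreases if $\lambda<\bar a\,r/(3n)$.
- Add $h$ times the sign matrix of the first slice of $\mathcal E_0$, and let $z$ be its number of nonzero entries. The $l_1$ term falls by $\lambda hz$, and $f_0$ grows by at most $\bar ah\sqrt{nz}$. The objective decreases if $\lambda>\bar a\sqrt{n/z}$.

The two ranges cover every $\lambda>0$ when $z>9n^3/r^2$. By the Chernoff bound, $z\ge pn^2/2>9n^3/r^2$ except with probability $e^{-pn^2/8}$. The hypotheses give $pn^2\ge18n$ and $n\ge c^{-1}\log N$, so this probability is at most $N^{-10}$. □

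For fixed $p$ and $n_3$, these examples have ranks ranging from order $\sqrt n$ to order $n/\log n$.

### 8.2 Optimality of the Radius and the Rank

Part (ii) below is the block construction familiar from matrix completion (Candès & Tao, 2010).

**Proposition 1** *Consider Model I with $n_1=n_2=n$.*

*(i) Suppose that $r_i=q_i=r\ge1$, $a_i=a$ and $\sigma_{ir}=\sigma$ for all $i$, and that $\lambda=a/(320\kappa\sqrt d)$, so that $\tau=\eta\sigma/(10240\kappa\sqrt d)$. Let $h>640\kappa\sigma/(p\sqrt d)$. With probability at least $1-e^{-pd/8}$, there is an admissible $\mathcal E_0$ for which $\mathcal X_0$ does not minimize $F$ on $\{\|\mathcal X-\mathcal X_0\|_\infty\le h\}$.*

*(ii) Let $n=rs$ with $s\le\log N/(2\log(1/p))$. There is a $(2/s)$-incoherent $\mathcal X_0$ with all slice ranks $r$ that has the following property. With probability at least $1-e^{-\sqrt N/s}$, some admissible $\mathcal E_0\ne0$ makes $\mathcal Y$ itself $(3/s)$-incoherent with all slice ranks $r$.*

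*Proof* (i) With the stated probability, the first horizontal slice contains $z\ge pd/2$ points of $\Omega$. Let $\mathcal H$ be $\pm h$ times their indicator. By convexity, the sign can be chosen so that $f_2(\mathcal X_0+\mathcal H)\ge f_2(\mathcal X_0)$. Take $\mathcal E_0=\mathcal H$.

Each $\overline{\mathcal H}^{(i)}$ has rank at most one, so $\overline{\mathcal Y}^{(i)}-\sigma u_{ir}v_{ir}^*$ has rank at most $r$. By the Eckart–Young–Mirsky theorem, $\sum_{j>r}\sigma_j(\overline{\mathcal Y}^{(i)})\le\sigma$. Hence $F(\mathcal Y)-F(\mathcal X_0)\le a\sigma-\lambda hz<0$.

(ii) Let the first frontal slice of $\mathcal X_0$ be $\mathbf I_r\otimes\mathbf J_s/s$, and let the others vanish. Partition the entries into $N/s$ segments, each given by a row, one of the $r$ column blocks, and a frontal index. Each segment lies in $\Omega$ independently with probability $p^s\ge N^{-1/2}$. So at least one does, with the stated probability.

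Let $\mathcal E_0$ be a small nonzero multiple of the indicator of this segment. The rows of $\overline{\mathcal E}_0^{(i)}$ lie in the row space of $\overline{\mathcal X}_0^{(i)}$. Hence the slice ranks are unchanged, and the incoherence bound follows by continuity. □

In case (ii), the same observation has two admissible decompositions. So for fixed $p$, no method can relax the condition $\nu\log N\lesssim1$ in Model I by more than a constant factor.

## 9 Conclusion and Discussion

### 9.1 Conclusion

The approximate local guarantee for CCSVS can be replaced by an exact one, with order-optimal rank and radius and with no other stationary point inside that radius. When the range of the data fits inside the radius, the guarantee is global on that range and is attained by a clipped augmented Lagrangian iteration. Theorem 4 shows that the concave part of the penalty allows recovery of tensors on which convex TRPCA fails.

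### 9.2 Discussion

The global statements concern the model with a range constraint. By Proposition 1(i), they are false for the unconstrained model when the outliers may be arbitrarily large. Exact convergence is proved only for $\rho$ close to 1, which does not include the practical choice $\rho=1.1$. Our corruption models are entrywise and do not cover the corruption of whole tubes. The numerical constants have not been optimized.

## 10 Appendix

### 10.1 Preliminary Lemmas

**Lemma 2** *Let $\varepsilon_l$ be finitely many independent uniform signs, and let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and increasing.*

*(a) If $Z_l(t)$ are independent bounded continuous processes on a compact set, independent of the signs, then*

$$\mathbb E\,\Phi\Big(\sup_t\Big|\sum_l\big(Z_l(t)-\mathbb EZ_l(t)\big)\Big|\Big)\le\mathbb E\,\Phi\Big(2\sup_t\Big|\sum_l\varepsilon_lZ_l(t)\Big|\Big).$$

*(b) If $\chi_l:\mathbb R\to\mathbb R$ are 1-Lipschitz with $\chi_l(0)=0$, and $t=(t_l)$ ranges over a bounded set, then*

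$$\mathbb E\,\Phi\Big(\frac12\sup_t\Big|\sum_l\varepsilon_l\chi_l(t_l)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_t\Big|\sum_l\varepsilon_lt_l\Big|\Big).$$

Part (a) is the standard symmetrization inequality, obtained from Jensen's inequality and an independent copy. Part (b) is Theorem 4.12 of Ledoux and Talagrand (1991).

**Lemma 3** *Let $\mathbf X=\sum_j\sigma_ju_jv_j^*$ be the SVD of a complex matrix with $\theta=\sigma_r-\sigma_{r+1}>0$, and put $\mathbf P=\sum_{j\le r}u_jv_j^*$. For every $\mathbf H$,*

$$0\le\|\mathbf X+\mathbf H\|_{(r)}-\|\mathbf X\|_{(r)}-\mathrm{Re}\langle\mathbf P,\mathbf H\rangle\le\frac{\|\mathbf H\|_F^2}{2\theta}.$$

*Proof* The norm $\|\cdot\|_{(r)}$ is the maximum of $\mathrm{Re}\langle\mathbf Q,\cdot\rangle$ over all $\mathbf Q$ with $\|\mathbf Q\|\le1$ and $\|\mathbf Q\|_*\le r$. The middle expression is therefore the maximum of $\mathrm{Re}\langle\mathbf Q-\mathbf P,\mathbf X+\mathbf H\rangle$. Taking $\mathbf Q=\mathbf P$ gives the lower bound.

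For a feasible $\mathbf Q$, put $c_j=\mathrm{Re}\,u_j^*\mathbf Qv_j$ and $y=\sum_{j\le r}(1-c_j)$. We have $|c_j|\le1$ and $\sum_j|c_j|\le\|\mathbf Q\|_*\le r$, so $\sum_{j>r}|c_j|\le y$. Consequently,

$$\mathrm{Re}\langle\mathbf P-\mathbf Q,\mathbf X\rangle\ge\sigma_ry-\sigma_{r+1}y=\theta y .$$

Since $\|\mathbf Q\|_F^2\le r$, we also have $\|\mathbf Q-\mathbf P\|_F^2\le2y$. Therefore

$$\mathrm{Re}\langle\mathbf Q-\mathbf P,\mathbf X+\mathbf H\rangle\le-\frac\theta2\|\mathbf Q-\mathbf P\|_F^2+\|\mathbf Q-\mathbf P\|_F\|\mathbf H\|_F\le\frac{\|\mathbf H\|_F^2}{2\theta}.\qquad\square$$

### 10.2 The Proof of Lemma 1

*Proof* Define

$$\mathbb K=\Big\{\mathcal H:\ \frac\eta2\|\mathcal H\|_1+160\kappa\sqrt d\,\|\mathcal P_\perp\mathcal H\|_*\le1\Big\},\qquad Z=\sup_{\mathcal H\in\mathbb K}|\varphi(\mathcal H)-\mathbb E\varphi(\mathcal H)| .$$

By (7) and homogeneity, $Z\le1$ implies (8). Put $\theta=\eta^2/(256\nu)$, so that $\theta\le n$. We may assume that $\log(3N)\le\theta/2$, since the claim is otherwise empty. In particular, $\log n_3\le n$.

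*Step 1: reduction to a linear process.* Let $\xi$ be the tensor with entries $\varepsilon_l\delta_l$. Apply Lemma 2(a) to the processes $\delta_l\psi_l(\mathcal H_l)=\psi_l(\delta_l\mathcal H_l)$. Then condition on the $\delta_l$ and $s_l$, and apply Lemma 2(b) with $\chi_l=\psi_l/2$. This gives

$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(8\theta\sup_{\mathcal H\in\mathbb K}|\langle\xi,\mathcal H\rangle|\Big).$$

Since $\langle\xi,\mathcal H\rangle=\langle\mathcal P_T\xi,\mathcal H\rangle+\langle\xi,\mathcal P_\perp\mathcal H\rangle$, we have

$$|\langle\xi,\mathcal H\rangle|\le\|\mathcal P_T\xi\|_\infty\|\mathcal H\|_1+\|\xi\|\,\|\mathcal P_\perp\mathcal H\|_* .$$

Hence $8\sup_{\mathbb K}|\langle\xi,\mathcal H\rangle|\le\max\{Z_1,Z_2\}$, where

$$Z_1=\frac{16\|\mathcal P_T\xi\|_\infty}{\eta},\qquad Z_2=\frac{\|\xi\|}{20\kappa\sqrt d}.$$

It follows that $\mathbb Ee^{\theta Z}\le\mathbb Ee^{\theta Z_1}+\mathbb Ee^{\theta Z_2}$.

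*Step 2: the entries are sub-Gaussian.* We have $p\le\kappa^{2j}j!$ for every $j\ge1$. This is clear if $\kappa=1$. Otherwise $p=e^{-1/\kappa^2}$, and it follows from $e^y\ge y^j/j!$. Since $j!\le(2j)!/(2^jj!)$, comparing power series gives

$$\mathbb Ee^{t\xi_l}=1+p\sum_{j\ge1}\frac{t^{2j}}{(2j)!}\le e^{\kappa^2t^2/2}.$$

By independence, for every fixed real tensor $\mathcal G$,

$$\mathbb Ee^{\langle\xi,\mathcal G\rangle}\le e^{\kappa^2\|\mathcal G\|_F^2/2}. \tag{19}$$

*Step 3: the bound for $Z_1$.* We have $(\mathcal P_T\xi)_l=\langle\xi,\mathcal P_T\mathbf e_l\rangle$. Summing (19) over all $l$ and both signs, and using $\kappa\le1$, we obtain

$$\mathbb Ee^{\theta Z_1}\le2N\exp(128\,\theta^2\nu/\eta^2)=2Ne^{\theta/2}.$$

*Step 4: the bound for $Z_2$.* Choose $1/4$-nets of the unit spheres of $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$, each with at most $9^{2n}$ points. Then $\|\xi\|\le2\max\mathrm{Re}\,(u^*\overline\xi^{(i)}v)$, where the maximum runs over $i$ and the two nets. Each of these real linear forms in $\xi$ has squared coefficients summing to at most $n_3$. So (19) gives

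$$\mathbb Ee^{40nZ_2}\le n_3\,9^{4n}\exp\Big(\frac{\kappa^2n_3}{2}\cdot\frac{16n^2}{\kappa^2d}\Big)=n_3\,9^{4n}e^{8n}\le e^{20n}.$$

Since $\theta\le40n$, Jensen's inequality yields $\mathbb Ee^{\theta Z_2}\le e^{\theta/2}$.

Finally, Markov's inequality gives

$$\mathbb P(Z>1)\le(2N+1)e^{-\theta/2}\le3N\exp\big(-\eta^2/(512\nu)\big).\qquad\square$$

## References

Agarwal, A., Negahban, S., & Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics, 40*(2).

Candès, E. J., Li, X., Ma, Y., & Wright, J. (2011). Robust principal component analysis? *Journal of the ACM, 58*(3).

Candès, E. J., & Tao, T. (2010). The power of convex relaxation: Near-optimal matrix completion. *IEEE Transactions on Information Theory, 56*(5).

Chen, Y. (2015). Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory, 61*(5).

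Elsener, A., & van de Geer, S. (2018). Robust low-rank matrix estimation. *Annals of Statistics, 46*(6B).

Ge, R., Jin, C., & Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. arXiv:1704.00708.

Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. *Mathematical Programming, 13*.

Gong, P., Lai, L., & Ma, J. (2026). Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lin, Z., Chen, M., & Ma, Y. (2010). The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.

Liu, Y., Du, B., Chen, Y., Zhang, L., Gong, M., & Tao, D. (2024). Convex–concave tensor robust principal component analysis. *International Journal of Computer Vision, 132*, 1721–1747.

Loh, P.-L., & Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research, 16*.

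Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., & Yan, S. (2020). Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 42*(4), 925–938.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., & Jain, P. (2014). Non-convex robust PCA. arXiv:1410.7660.

Oh, T.-H., Tai, Y.-W., Bazin, J.-C., Kim, H., & Kweon, I. S. (2016). Partial sum minimization of singular values in robust PCA: Algorithm and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 38*(4).

Sagan, A., & Mitchell, J. E. (2021). Provable low rank plus sparse matrix separation via nonconvex regularizers. arXiv:2109.12713.

Vu, V. Q., Cho, J., Lei, J., & Rohe, K. (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. In *Advances in Neural Information Processing Systems*.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., & Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

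Zhang, L., & Peng, Z. (2019). Infrared small target detection based on partial sum of the tensor nuclear norm. *Remote Sensing, 11*(4), 382.

Zhao, X., Bai, M., Sun, D., & Zheng, L. (2022). Robust tensor completion: Equivalent surrogates, error bounds, and algorithms. *SIAM Journal on Imaging Sciences, 15*(2), 625–669.

Zheng, H., Lou, Y., Tian, G., & Wang, C. (2025). Tensor robust principal component analysis via the tensor nuclear over Frobenius norm. arXiv:2505.04063.
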